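\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[A resolvent test for weak observability]{A Short Proof of a Resolvent Test for the Weak Observability of Abstract Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_0$ be a positive, boundedly invertible self-adjoint operator, and let $C_0$ be an observation operator bounded on $D(A_0)$. Charaf and Triki showed that a resolvent inequality for $(A_0,C_0)$, with continuous positive weights that are non-increasing in the frequency, implies a Hautus-type inequality for the wave generator and the weak observability of $\ddot u+A_0u=0$. We give a short, self-contained proof based on one algebraic identity and Plancherel's theorem. The weights and the observation time are explicit, and neither admissibility nor compactness of the resolvent is needed. For the Dirichlet wave equation in a rectangle observed from one whole side, the resulting observation time is linear in the mean frequency of the initial state.
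\end{abstract}

\maketitle

\section{Introduction}

Let $H$ and $Y$ be complex Hilbert spaces, and let $A_0$ be a self-adjoint operator in $H$ such that $A_0\geq\lambda_1^2I$ for some $\lambda_1>0$. For $s\geq0$ we write $H_s=D(A_0^{s/2})$ and $\|u\|_{H_s}=\|A_0^{s/2}u\|_H$. Given $C_0\in\mathcal L(H_2,Y)$, of norm $\|C_0\|$, we study the observation system
\begin{equation}\label{wave}
\ddot u(t)+A_0u(t)=0,\qquad y(t)=C_0u(t),\qquad u(0)=u_0,\quad \dot u(0)=u_1.
\end{equation}
The question is how well the output $y$, known on an interval $(0,T)$, determines the initial state $z_0=(u_0,u_1)$.

On the energy space $X=H_1\times H$, define
\[
D(A)=H_2\times H_1,\qquad A(u,v)=(-iv,\,iA_0u),\qquad C(u,v)=C_0u .
\]
The operator $A$ is self-adjoint \cite[Section 3.7]{TW}, and in terms of $z=(u,\dot u)$ the system \eqref{wave} reads
\begin{equation}\label{system}
\dot z(t)=iAz(t),\qquad y(t)=Cz(t),\qquad z(0)=z_0 .
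\end{equation}
For $z_0\in D(A)$, the solution $z(t)=e^{itA}z_0$ lies in $C(\mathbb R,D(A))\cap C^1(\mathbb R,X)$. Since $\|A(u,v)\|_X^2=\|u\|_{H_2}^2+\|v\|_{H_1}^2$, we have
\begin{equation}\label{basic}
\|z\|_X\leq\lambda_1^{-1}\|Az\|_X,\qquad \|Cz\|_Y\leq\|C_0\|\,\|Az\|_X,\qquad\forall z\in D(A).
\end{equation}

We use the terminology of \cite{CT}. The $A$-frequency and the $|A|$-frequency of $z\in D(A)\setminus\{0\}$ are
\[
\lambda_A(z)=\frac{\langle Az,z\rangle_X}{\|z\|_X^2},\qquad
\lambda_{|A|}(z)=\frac{\langle |A|z,z\rangle_X}{\|z\|_X^2},
\]
where $|A|=(A^2)^{1/2}$. The spectral theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{freq}
\max\{\lambda_1,|\lambda_A(z)|\}\leq\lambda_{|A|}(z)\leq \frac{\|Az\|_X}{\|z\|_X}.
\end{equation}
A continuous even function $\mathbb R\to(0,\infty)$ belongs to $\Sigma_d$ if it is non-increasing on $[0,\infty)$, and to $\Sigma_i$ if it is non-decreasing there.

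\begin{definition}
The system \eqref{system} is \emph{weakly observable} if, for some time function $\mathtt T\in\Sigma_i$ and some weight $\Phi\in\Sigma_d$,
\[
\Phi\big(\lambda_{|A|}(z_0)\big)\|z_0\|_X^2\leq\int_0^{\mathtt T(\lambda_{|A|}(z_0))}\|Ce^{itA}z_0\|_Y^2\,dt,\qquad\forall z_0\in D(A)\setminus\{0\}.
\]
It is \emph{exactly observable} if $\mathtt T$ and $\Phi$ can be chosen constant.
\end{definition}

Resolvent conditions, or Hautus tests, for the exact observability of conservative systems were obtained for bounded observation by Liu \cite{Liu} and by Zhou and Yamamoto \cite{ZY}. Burq and Zworski \cite{BZ} passed from such conditions to observability by cutting off the solution in time and taking its Fourier transform, and Miller \cite{M1} used their method to characterize exact observability for admissible $C$. Spectral and resolvent criteria for second order systems were developed in \cite{RTTT,Er,M2}. Versions with frequency-dependent coefficients appear in \cite{M2} and, in connection with energy decay, in \cite{CPSST}.

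Ammari and Triki \cite{AT} introduced spectral coercivity to characterize weak observability when $A$ is positive. Charaf and Triki \cite{CT} extended this theory to \eqref{wave}, assuming that $A_0$ has compact resolvent and that $C$ is admissible. Their main result \cite[Theorem 3.2 and Corollary 3.1]{CT} deduces weak observability from a weighted resolvent inequality for $(A_0,C_0)$. Its proof has two substantial steps. The first transfers the inequality from $A_0$ to $A$, using three lemmas, a splitting into high and low frequencies, and a case distinction. The second returns to the time domain. As in \cite{AT}, it needs a pointwise bound for the $|A|$-frequency of the Fourier transform of the truncated solution, and for this a cut-off whose Fourier transform satisfies two-sided bounds.

Our aim is to prove the same result with a short argument for each step. In the first, we project the state onto the vectors of the form $(w,i\omega w)$, on which the inequalities for $A_0$ and $A$ coincide, and control the remainder by the identity \eqref{key}. In the second, we replace the frequency-dependent weights by constants \emph{before} taking the Fourier transform. This costs one extra term, which the flow conserves (see \eqref{frozen}), and the argument of \cite{BZ,M1} then applies directly. As a by-product, the observation time is of order $\varepsilon^{-1/2}$ rather than $\varepsilon^{-1}$, where $\varepsilon$ is the function in Definition~\ref{coercive} below.

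Section~\ref{sec2} states two facts about the first order system, which are proved in the Appendix. Section~\ref{sec3} contains the passage from $A_0$ to $A$ and the main result, Theorem~\ref{main}. Section~\ref{sec4}, which is not needed for that result, treats a rectangle.

\section{A criterion for the weak observability of the first order system}\label{sec2}

\begin{definition}[\cite{AT,CT}]\label{coercive}
Let $\varepsilon,\Psi\in\Sigma_d$. We call $C$ \emph{spectrally coercive} with the functions $\varepsilon,\Psi$ if, for every $z\in D(A)\setminus\{0\}$,
\[
\|(A-\lambda_A(z)I)z\|_X^2\leq\varepsilon\big(\lambda_{|A|}(z)\big)\|z\|_X^2
\quad\Longrightarrow\quad
\|Cz\|_Y^2\geq\Psi\big(\lambda_{|A|}(z)\big)\|z\|_X^2 .
\]
\end{definition}

Spectral coercivity gives a Hautus-type inequality, which in turn gives weak observability.

\begin{theorem}\label{thmhautus}
If $C$ is spectrally coercive with the functions $\varepsilon,\Psi\in\Sigma_d$, then for all $\lambda\in\mathbb R$ and $z\in D(A)\setminus\{0\}$,
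\begin{equation}\label{hautus}
\|z\|_X^2\leq\max\left\{\frac{\|Cz\|_Y^2}{\Psi(\lambda_{|A|}(z))},\;
\frac{\|(A-\lambda I)z\|_X^2}{(\lambda-\lambda_A(z))^2+\varepsilon(\lambda_{|A|}(z))}\right\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thmtime}
Suppose that $\varepsilon,\Psi\in\Sigma_d$ and that \eqref{hautus} holds for all $\lambda\in\mathbb R$ and $z\in D(A)\setminus\{0\}$. Set $\mathtt T(\lambda)=2\pi\,\varepsilon(2\lambda)^{-1/2}$. If $z_0\in D(A)\setminus\{0\}$ and $\Lambda=\lambda_{|A|}(z_0)$, then
\begin{equation}\label{time}
\frac T8\,\Psi(2\Lambda)\,\|z_0\|_X^2\leq\int_0^T\|Ce^{itA}z_0\|_Y^2\,dt,\qquad\forall T\geq\mathtt T(\Lambda).
\end{equation}
In particular, \eqref{system} is weakly observable, with the time function $\mathtt T\in\Sigma_i$ and the weight $\Phi(\lambda)=\frac18\mathtt T(0)\Psi(2\lambda)$.
\end{theorem}

Both proofs are in the Appendix. The converse implications, also considered in \cite{AT,CT}, play no role in the main result and are not discussed here.

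\section{Weak observability of the second order system}\label{sec3}

We begin by transferring a resolvent inequality from $A_0$ to $A$ at a fixed frequency.

\begin{theorem}\label{transfer}
Let $\omega\in\mathbb R$ and $\alpha,\beta\geq0$ be such that
\begin{equation}\label{second}
\big(\omega^2\|w\|_H^2+\|w\|_{H_1}^2\big)^{1/2}\leq\alpha\|C_0w\|_Y+\beta\|(A_0-\omega^2I)w\|_H,\qquad\forall w\in H_2 .
\end{equation}
Then
\begin{equation}\label{first}
\|z\|_X\leq\alpha\|Cz\|_Y+\big(\lambda_1^{-1}+\alpha\|C_0\|+3\beta\big)\|(A-\omega I)z\|_X,\qquad\forall z\in D(A).
\end{equation}
\end{theorem}

\begin{proof}
Let $z=(u,v)\in D(A)$ and $r=\|(A-\omega I)z\|_X$. The first component of $(A-\omega I)z$ is $-i(v-i\omega u)$, so $\|v-i\omega u\|_{H_1}\leq r$. Put
\[
p=(A_0+\omega^2I)^{-1}(v-i\omega u)\in H_3,\qquad w=u-i\omega p\in H_2 .
\]
Then $v-i\omega w=A_0p$, and therefore
\[
z=\zeta+e,\qquad\text{where}\quad \zeta=(w,i\omega w)\in D(A),\quad e=(i\omega p,A_0p)\in D(A).
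\]
The remainder $e$ satisfies
\begin{equation}\label{key}
\begin{aligned}
\|Ae\|_X^2+\omega^2\|e\|_X^2
&=\|p\|_{H_3}^2+2\omega^2\|p\|_{H_2}^2+\omega^4\|p\|_{H_1}^2\\
&=\|(A_0+\omega^2I)p\|_{H_1}^2=\|v-i\omega u\|_{H_1}^2 .
\end{aligned}
\end{equation}
Thus $\|Ae\|_X\leq r$ and $\|\omega e\|_X\leq r$. By \eqref{basic} and the triangle inequality,
\[
\|z\|_X\leq\|\zeta\|_X+\lambda_1^{-1}r,\qquad
\|C\zeta\|_Y\leq\|Cz\|_Y+\|C_0\|r,\qquad
\|(A-\omega I)\zeta\|_X\leq3r .
\]
Finally, $(A-\omega I)\zeta=\big(0,i(A_0-\omega^2I)w\big)$, so \eqref{second} says exactly that
\[
\|\zeta\|_X\leq\alpha\|C\zeta\|_Y+\beta\|(A-\omega I)\zeta\|_X .
\]
The last two displays give \eqref{first}.
\end{proof}

We now come to the main result. It is \cite[Theorem 3.2]{CT} with explicit functions, and without the compactness and admissibility assumptions.

\begin{theorem}\label{main}
Let $\Psi_0,\varepsilon_0\in\Sigma_d$, and suppose that for all $\omega\in\mathbb R$ and $u\in D(A_0)$,
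\begin{equation}\label{hyp}
\omega^2\|u\|_H^2+\|A_0^{1/2}u\|_H^2\leq\max\left\{\frac{\|C_0u\|_Y^2}{\Psi_0(\omega)},\;\frac{\|(A_0-\omega^2I)u\|_H^2}{\varepsilon_0(\omega)}\right\}.
\end{equation}
Define $M\in\Sigma_i$ and $\Psi,\varepsilon\in\Sigma_d$ by
\[
M=\frac1{\lambda_1}+\frac{\|C_0\|}{\sqrt{\Psi_0}}+\frac3{\sqrt{\varepsilon_0}},\qquad
\Psi=\frac{\Psi_0}4,\qquad\varepsilon=\frac1{4M^2}.
\]
Then the resolvent inequality \eqref{hautus} holds for all $\lambda\in\mathbb R$ and $z\in D(A)\setminus\{0\}$, and the system \eqref{system} is weakly observable.
\end{theorem}

\begin{proof}
Let $z\in D(A)\setminus\{0\}$, $\omega=\lambda_A(z)$ and $\Lambda=\lambda_{|A|}(z)$. Since $|\omega|\leq\Lambda$, the hypothesis implies \eqref{second} with $\alpha=\Psi_0(\Lambda)^{-1/2}$ and $\beta=\varepsilon_0(\Lambda)^{-1/2}$. For these values, \eqref{first} reads
\[
\|z\|_X\leq\frac{\|Cz\|_Y}{2\sqrt{\Psi(\Lambda)}}+\frac{\|(A-\omega I)z\|_X}{2\sqrt{\varepsilon(\Lambda)}} .
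\]
If $\|(A-\omega I)z\|_X^2\leq\varepsilon(\Lambda)\|z\|_X^2$, the last term is at most $\frac12\|z\|_X$, and so $\|Cz\|_Y^2\geq\Psi(\Lambda)\|z\|_X^2$. Hence $C$ is spectrally coercive with the functions $\varepsilon,\Psi$, and Theorems~\ref{thmhautus} and~\ref{thmtime} apply.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}, let $z_0=(u_0,u_1)\in H_2\times H_1$ be nonzero and let $\Lambda=\lambda_{|A|}(z_0)$. For every $T\geq4\pi M(2\Lambda)$, the solution of \eqref{wave} satisfies
\[
\frac T{32}\,\Psi_0(2\Lambda)\Big(\|A_0^{1/2}u_0\|_H^2+\|u_1\|_H^2\Big)\leq\int_0^T\|C_0u(t)\|_Y^2\,dt .
\]
If $\Psi_0$ and $\varepsilon_0$ are constant, the system is exactly observable.
\end{corollary}

\begin{proof}
Insert $\Psi=\Psi_0/4$ and $\varepsilon=1/(4M^2)$ in \eqref{time}.
\end{proof}

\begin{remark}
The other two statements in \cite[Section 3]{CT} follow as well.

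(a) Theorem 3.1 there assumes that, for some $\delta_0\in\Sigma_d$ and all $\omega\in\mathbb R$, $u\in H_2$,
\[
\delta_0(\omega)\big(\omega^2\|u\|_H^2+\|u\|_{H_1}^2\big)\leq\|(A_0-\omega^2I)u\|_H^2+\|C_0u\|_Y^2 .
\]
Then \eqref{second} holds with $\alpha=\beta=\delta_0(\omega)^{-1/2}$. By \eqref{first} and the Cauchy--Schwarz inequality,
\[
\frac{\min\{1,\delta_0(\omega)\}}{1+(\lambda_1^{-1}+\|C_0\|+3)^2}\,\|z\|_X^2\leq\|(A-\omega I)z\|_X^2+\|Cz\|_Y^2,\qquad\forall z\in D(A).
\]

(b) Corollary 3.1 there is written in terms of the quotient $Q=\|Az_0\|_X^2/\|z_0\|_X^2$. We have $\Lambda\leq\sqrt Q$ by \eqref{freq}, and $M\geq\lambda_1^{-1}$. Corollary~\ref{cor} therefore gives that form too, with the time $4\pi M(2\sqrt Q)$ and the weight $\frac{\pi}{8\lambda_1}\Psi_0(2\sqrt Q)$.
\end{remark}

\begin{remark}
In the proof of Theorem~\ref{transfer}, $e$ is orthogonal in $X$ to every vector $(h,i\omega h)$ with $h\in H_1$. So $\zeta$ is the orthogonal projection of $z$ onto these vectors, which explains the choice of $p$. Restricting a Hautus test for $A$ to such vectors is the classical way of deriving one for $A_0$, and \eqref{key} makes this step reversible. A related device, in which the state is corrected by a resolvent term before a Hautus test is applied, is used for damped semigroups in \cite[Section 3]{CPSST}.
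\end{remark}

\section{Boundary observability from one side of a rectangle}\label{sec4}

Let $a,b>0$, $\Omega=(0,a\pi)\times(0,b\pi)$ and $\Gamma=(0,a\pi)\times\{0\}$. We take $H=L^2(\Omega)$, $A_0=-\Delta$ on $H_2=H^2(\Omega)\cap H_0^1(\Omega)$, $Y=L^2(\Gamma)$ and $C_0u=\partial_nu|_\Gamma$. The observation time found for this system in \cite[Theorem 4.2]{CT} is quadratic in the frequency. Corollary~\ref{cor} gives a linear one.

\begin{theorem}
There are constants $c_1,c_2>0$, depending only on $a$ and $b$, with the following property. If $z_0=(u_0,u_1)\in H_2\times H_0^1(\Omega)$ is nonzero, $\Lambda=\lambda_{|A|}(z_0)$ and $T\geq c_1\Lambda$, then the solution of \eqref{wave} satisfies
\[
\frac{c_2T}{\Lambda^2}\Big(\|\nabla u_0\|_{L^2(\Omega)}^2+\|u_1\|_{L^2(\Omega)}^2\Big)\leq\int_0^T\!\!\int_\Gamma|\partial_nu|^2\,ds\,dt .
\]
\end{theorem}

\begin{proof}
The required Helmholtz estimate is known (see \cite[Lemma 4.2]{CT}); we check it by separation of variables. Let $w\in H_2$, $\omega\in\mathbb R$ and $f=(\Delta+\omega^2)w$. Denote by $w_k(x_2)$ and $f_k(x_2)$ the coefficients of $w$ and $f$ along the normalized functions $\sin(kx_1/a)$, $k\geq1$. With $\kappa_k=\omega^2-k^2/a^2$, we have
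\[
w_k''+\kappa_kw_k=f_k,\qquad w_k(0)=w_k(b\pi)=0,\qquad\sum_{k\geq1}|w_k'(0)|^2=\|C_0w\|_Y^2 .
\]
If $\kappa_k\leq0$, Poincar\'e's inequality and an integration by parts give $b^{-2}\|w_k\|^2\leq\|w_k'\|^2\leq\|f_k\|\|w_k\|$ in $L^2(0,b\pi)$. If $\kappa_k>0$, then
\[
w_k(s)=w_k'(0)S_k(s)+\int_0^sS_k(s-\sigma)f_k(\sigma)\,d\sigma,\qquad S_k(s)=\frac{\sin(\sqrt{\kappa_k}\,s)}{\sqrt{\kappa_k}},
\]
and $|S_k|\leq b\pi$ on $[0,b\pi]$. Summing over $k$, we obtain $\|w\|_H^2\leq c\big(\|C_0w\|_Y^2+\|f\|_H^2\big)$, where $c$ depends only on $b$. Green's formula gives $\|\nabla w\|_{L^2(\Omega)}^2\leq\omega^2\|w\|_H^2+\|f\|_H\|w\|_H$. Hence \eqref{hyp} holds with $\Psi_0(\omega)=\varepsilon_0(\omega)=c'/(1+\omega^2)$ for some $c'=c'(b)>0$. Since $\Lambda\geq\lambda_1$, the claim follows from Corollary~\ref{cor}.
\end{proof}

\section{Appendix}

\subsection{Proof of Theorem \ref{thmhautus}}
We argue as in \cite{AT}. The vector $(A-\lambda_A(z)I)z$ is orthogonal to $z$, so
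\[
\|(A-\lambda I)z\|_X^2=(\lambda-\lambda_A(z))^2\|z\|_X^2+\|(A-\lambda_A(z)I)z\|_X^2 .
\]
If the last term exceeds $\varepsilon(\lambda_{|A|}(z))\|z\|_X^2$, the second entry of the maximum in \eqref{hautus} exceeds $\|z\|_X^2$. Otherwise the first entry is at least $\|z\|_X^2$, by spectral coercivity. \qed

\subsection{Proof of Theorem \ref{thmtime}}
We may assume that $\|z_0\|_X=1$. For all $\xi\in D(A)$ and $\tau\in\mathbb R$,
\begin{equation}\label{frozen}
\|\xi\|_X^2\leq\frac{\|C\xi\|_Y^2}{\Psi(2\Lambda)}+\frac{\|(A-\tau I)\xi\|_X^2}{\varepsilon(2\Lambda)}+\frac{\||A|^{1/2}\xi\|_X^2}{2\Lambda}.
\end{equation}
Indeed, let $\xi\neq0$. If $\lambda_{|A|}(\xi)\leq2\Lambda$, the first two terms suffice, by \eqref{hautus} and the monotonicity of $\Psi$ and $\varepsilon$. If $\lambda_{|A|}(\xi)>2\Lambda$, the third term suffices.

The coefficients in \eqref{frozen} are constant, so we can follow \cite{BZ} and \cite[Lemma 5.3]{M1}. Let $z(t)=e^{itA}z_0$ and $\chi(t)=\sqrt{2/T}\,\sin(\pi t/T)$, so that
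\[
\int_0^T\chi^2\,dt=1,\qquad\int_0^T\dot\chi^2\,dt=\frac{\pi^2}{T^2},\qquad\chi^2\leq\frac2T .
\]
Define
\[
\xi(\tau)=\frac1{\sqrt{2\pi}}\int_0^Te^{-it\tau}\chi(t)z(t)\,dt .
\]
The integrand is continuous with values in $D(A)$. Hence $\xi(\tau)\in D(A)$, and $A$, $|A|^{1/2}$ and $C$ pass under the integral sign. Since $\dot z=iAz$ and $\chi(0)=\chi(T)=0$, an integration by parts gives
\[
(A-\tau I)\xi(\tau)=\frac i{\sqrt{2\pi}}\int_0^Te^{-it\tau}\dot\chi(t)z(t)\,dt .
\]
The unitary operator $e^{itA}$ commutes with $|A|^{1/2}$, so $\|z(t)\|_X=1$ and $\||A|^{1/2}z(t)\|_X^2=\Lambda$ for all $t$. Apply \eqref{frozen} to $\xi(\tau)$, integrate over $\tau\in\mathbb R$, and use Plancherel's theorem in each of the four terms. The result is
\[
1\leq\frac2{T\,\Psi(2\Lambda)}\int_0^T\|Cz(t)\|_Y^2\,dt+\frac{\pi^2}{T^2\varepsilon(2\Lambda)}+\frac12 .
\]
For $T\geq\mathtt T(\Lambda)$ the middle term on the right is at most $\frac14$, and \eqref{time} follows. Taking $T=\mathtt T(\Lambda)\geq\mathtt T(0)$ gives the last assertion. \qed

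\begin{thebibliography}{99}

\bibitem{AT} K. Ammari and F. Triki, \emph{On weak observability for evolution systems with skew-adjoint generators}, SIAM J. Math. Anal. \textbf{52} (2020), 1884--1902.

\bibitem{BZ} N. Burq and M. Zworski, \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc. \textbf{17} (2004), 443--471.

\bibitem{CT} N. Charaf and F. Triki, \emph{Weak observability characterization for abstract wave equations}, arXiv:2607.11202 (2026).

\bibitem{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov, \emph{Nonuniform stability of damped contraction semigroups}, Anal. PDE \textbf{16} (2023), 1089--1132; arXiv:1911.04804.

\bibitem{Er} S. Ervedoza, \emph{Resolvent estimates in controllability theory and applications to the discrete wave equation}, Journ\'ees \'Equations aux d\'eriv\'ees partielles (2009), Expos\'e II, 18 pp.

\bibitem{Liu} K. Liu, \emph{Locally distributed control and damping for the conservative systems}, SIAM J. Control Optim. \textbf{35} (1997), 1574--1590.

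\bibitem{M1} L. Miller, \emph{Controllability cost of conservative systems: resolvent condition and transmutation}, J. Funct. Anal. \textbf{218} (2005), 425--444.

\bibitem{M2} L. Miller, \emph{Resolvent conditions for the control of unitary groups and their approximations}, J. Spectr. Theory \textbf{2} (2012), 1--55.

\bibitem{RTTT} K. Ramdani, T. Takahashi, G. Tenenbaum and M. Tucsnak, \emph{A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator}, J. Funct. Anal. \textbf{226} (2005), 193--229.

\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, Basel, 2009.

\bibitem{ZY} Q. Zhou and M. Yamamoto, \emph{Hautus condition on the exact controllability of conservative systems}, Internat. J. Control \textbf{67} (1997), 371--379.

\end{thebibliography}

\end{document}
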